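# Bias–variance tradeoffs in randomized designs with inestimable nuisance parameters

Claude

*Autonomous unpublished manuscript*

We study the tradeoff between maximum bias and maximum variance for linear functionals over convex classes, in Gaussian regression with a randomized design and an additive nuisance vector which need not be consistently estimable. The nuisance reduces the sample size from $n$ to $\nu=n-R/\sigma^2$, where $R$ is the minimax risk for estimating the nuisance vector itself. As a lower bound this holds for every $n$ and every nuisance set. The bound is attained asymptotically, with its constant, if the set is star-shaped, $\nu\ge n^{1-o(1)}$, and either the treatment effects are uniformly small or certain size and smoothness conditions hold. Affine estimators need not attain it.

**1. Introduction.** Few nonparametric problems permit an exact account of how much bias must be accepted for a given variance. The basic example is due to Low (1995). Let $\mathscr F$ be convex, let $L$ be a linear functional and let $K$ be a linear map into a Hilbert space. Write

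$$\omega(\varepsilon)=\sup\{|Lf_1-Lf_0|:\ \|Kf_1-Kf_0\|\le\varepsilon,\ f_0,f_1\in\mathscr F\}$$

for the modulus of continuity, and for $\lambda\ge0$ put

$$b(\lambda)=\tfrac12\sup_{\varepsilon\ge0}\{\omega(\varepsilon)-\lambda\varepsilon\}=\tfrac12\sup_{f_0,f_1\in\mathscr F}\{Lf_1-Lf_0-\lambda\|Kf_1-Kf_0\|\}.\tag{1.1}$$

Suppose that $Kf$ is observed in white noise of level $\sigma_0$. Building on Donoho (1994), Low showed that the least maximum absolute bias among estimators with variance at most $V$ is $b(\sqrt V/\sigma_0)$, and that affine estimators attain it. Derumigny and Schmidt-Hieber (2023) give lower bounds of this kind in other models. Polyanskiy and Wu (2019) find minimax risks in convex i.i.d. models to within constant factors.

Here we ask what becomes of the exact tradeoff when there is a nuisance parameter too large to be estimated. We observe $(X_i,Y_i)$, where

$$Y_i=Kf(X_i)+g_i+\sigma Z_i,\qquad i=1,\dots,n.\tag{1.2}$$

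The treatments $X_i$ are i.i.d. with a known law $P$. The $Z_i$ are i.i.d. standard normal and independent of the treatments, and $\sigma$ is known. The map $K$ takes values in the space $H$ of functions in $L_2(P)$ with mean zero. The vector $g$, which includes any intercept, is nonrandom and is known only to lie in a set $G\subset\mathbb R^n$. It may represent many covariates, a rough trend, latent factors or outliers. Bias and variance are computed over both $X$ and $Z$, and their maxima are taken over $\mathscr F\times G$.

Already for $Kf(x)=\beta x$ this is the problem of efficient estimation in a partially linear model. The usual information bound [Bickel, Klaassen, Ritov and Wellner (1993)] charges nothing for $g$, which is appropriate when $g$ can be estimated consistently. Beyond that case, the variances of particular procedures are known. See Cattaneo, Jansson and Newey (2018) for least squares, Wager, Du, Taylor and Tibshirani (2016) for regression adjustments, and Javanmard and Montanari (2014) and Bellec and Zhang (2023) for debiased penalized estimators. We know of no matching bounds over all estimators for a general set $G$.

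The answer depends on $G$ through one number. With $|\cdot|$ the Euclidean norm, let

$$R(G,\sigma)=\inf_\delta\sup_{g\in G}E|\delta(g+\sigma Z)-g|^2,\qquad \nu(G,\sigma)=n-\frac{R(G,\sigma)}{\sigma^2}.\tag{1.3}$$

If $G$ is a subspace of dimension $p$, then $\nu=n-p$, the residual degrees of freedom. We show that $\nu$ plays this role in general: *the tradeoff in (1.2) is that of white noise with level $\sigma/\sqrt\nu$.*

The lower bound requires no assumption on $G$ or $n$. The matching upper bound is asymptotic. It requires that $\nu\ge n^{1-o(1)}$ and that $G$ be star-shaped about one of its points, as convex sets and sets of sparse vectors are. For other sets it holds with $\nu$ computed at a noise level $\sigma(1+o(1))$. It also requires one of two conditions, stated in Section 4, which allow $Kf$ to be located with error of smaller order than $\sigma n^{-1/4}$. Additivity and a known design law are assumed throughout, and no claim of computational efficiency is made.

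Several ingredients are borrowed. The lower bound combines Low's integration of the Cramér–Rao inequality along a segment with the identity of Brown (1971) between Bayes risk and Fisher information. That least Fisher information governs minimax variance is the theorem of Huber (1964) for i.i.d. errors. Bickel and Klaassen (1986) relate incidental parameters to mixture models, and Donoho, Johnstone and Montanari (2013) relate minimax denoising risk to phase transitions in compressed sensing. Our estimator has the form of a debiased estimator adjusted for degrees of freedom. The adjustment is measured with artificial noise, as in Ye (1998) and Oliveira, Lei and Tibshirani (2024). The main new step is to obtain a sharp variance from nothing but the expected loss of an arbitrary estimator of $g$.

Section 2 gives the lower bound. Section 3 constructs the estimator, and Section 4 shows that it attains the bound. Section 5 treats a normal regressor with an unbounded nuisance set, and then the model without noise.

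We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P)$, and $h(X)$ for the vector $(h(X_1),\dots,h(X_n))$. The letter $C$ denotes absolute constants. Estimators may be randomized, since averaging out the randomization preserves bias and does not increase variance.

**2. One-dimensional subfamilies.** Let $r(\pi)$ be the Bayes risk of a prior $\pi$ in the estimation problem (1.3). We first record some standard facts.

LEMMA 1. *The infimum in (1.3) is attained, and $R(G,\sigma)$ is the supremum of $r(\pi)$ over finitely supported priors on $G$. If $G$ is star-shaped, then $\nu(G,\sigma)$ is nondecreasing in $\sigma$.*

PROOF. Let $r$ be this supremum, so that $r\le R(G,\sigma)$, and fix $g_0\in G$. For $g\in G$ and $\varepsilon>0$, consider the set of rules in $L_2(N(g_0,\sigma^2I))$ with risk at most $r+\varepsilon$ at $g$. These sets are convex, and they are closed by Fatou's lemma. Those with $g=g_0$ are bounded and hence weakly compact. By the minimax theorem for finite parameter spaces, any finitely many of the sets intersect. Hence all of them do, and a rule in the intersection has maximum risk at most $r$.

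If $G$ is star-shaped about $g_0$, the sets $(G-g_0)/\sigma$ decrease with $\sigma$. The last claim follows since $R(G,\sigma)/\sigma^2=R((G-g_0)/\sigma,1)$. □

The variance constraint holds for each fixed $g$, whereas an information inequality under a prior involves the larger variance under the mixture. Randomization of the design removes this difficulty.

LEMMA 2. *Let $\sigma\ge0$. Let $\pi$ be a prior on $G$ under which $U=g+\sigma Z$ has a continuously differentiable density $q$ with $I(\pi)=\int_{q>0}|\nabla q|^2/q<\infty$. Every estimator with maximum variance at most $V$ has maximum absolute bias at least $b(\sqrt{VI(\pi)})$.*

PROOF. Let $\hat L$ be such an estimator, with maximum absolute bias $B<\infty$. For $f_0,f_1\in\mathscr F$ put $f_t=f_0+t(f_1-f_0)$ and $h=Kf_1-Kf_0$. Let $E_t$ denote expectation when $f=f_t$ and $g\sim\pi$. The conditional density of $Y$ given $X$ is $q(y-Kf_t(X))$, so the score for $t$ is

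$$T=-h(X)\cdot\nabla\log q(U).$$

The $h(X_i)$ are centered, independent, and independent of $(g,U)$. Therefore

$$E_tT^2=\|h\|^2I(\pi),\qquad E_t(T\mid g)=0.\tag{2.1}$$

Since $E_t\hat L^2$ is bounded on $0\le t\le1$, Fubini's theorem applies, and (2.1) gives

$$E_1\hat L-E_0\hat L=\int_0^1E_t(\hat LT)\,dt=\int_0^1E_t\big[\{\hat L-E_t(\hat L\mid g)\}T\big]\,dt\le\sqrt{VI(\pi)}\,\|h\|.$$

The left side is at least $Lf_1-Lf_0-2B$. Now apply (1.1). □

THEOREM 1. *Let $\sigma>0$. For every $n$ and every nonempty $G$, an estimator with maximum variance at most $V$ satisfies*

$$\sup_{\mathscr F\times G}|\operatorname{Bias}\hat L|\ge b\left(\frac{\sqrt{V\nu(G,\sigma)}}{\sigma}\right).\tag{2.2}$$

PROOF. For a finitely supported prior, $\nabla\log q(U)=-E(Z\mid U)/\sigma$. Hence

$$\sigma^2I(\pi)=n-E|Z-E(Z\mid U)|^2=n-r(\pi)/\sigma^2.\tag{2.3}$$

By Lemma 1 the infimum of the right side is $\nu(G,\sigma)$. The result follows from Lemma 2, because $b$ is lower semicontinuous. □

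**3. Calibrated residuals.** In this section $\sigma=1$ and $Y=h(X)+g+Z$, where $h\in H$ is small. We estimate $\langle u,h\rangle$ for a given $u\in H$.

Fix $s>0$ and put $\sigma_s=\sqrt{1+s^2}$. Let $\delta:\mathbb R^n\to\mathbb R^n$ be any measurable map, and define

$$\nu_\delta(g)=n-\sigma_s^{-2}E|\delta(g+\sigma_sZ)-g|^2.$$

Let $\psi(y)$ be the unit vector in the direction of the residual $y-\delta(y)$, or a fixed unit vector if the residual is zero. Draw $N=\lceil n^{55/s^2}\rceil$ independent standard normal vectors $\xi_k$, independent of the data, and put

$$\psi_k=\psi(Y+s\xi_k),\qquad a_k=\xi_k\cdot\psi_k/s.\tag{3.1}$$

Let $(\psi_*,a_*)$ be the first pair with the largest $a_k$. The estimator is

$$S(u)=\frac{u(X)\cdot\psi_*}{\max(a_*,1)}.\tag{3.2}$$

One may regard $\xi_k$ as an artificial treatment with known effect $s$. Then $a_k$ measures how strongly the residual responds to a randomized treatment, and so it calibrates the response to the real one. The repetition over $k$ turns a bound on the expected loss of $\delta$ into a bound which holds with high probability.

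THEOREM 2. *There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, $n^{-1/20}\le s\le1/4$ and $\nu=\nu_\delta(g)\ge sn$. Put $\eta^2=s/(\sqrt n\log n)$. Suppose that either*

*(a) $u,h\in H$ and $\sup_x|h(x)|\le\eta$, or*

*(b) $P$ is standard normal, $u(x)=x$ and $h(x)=\theta x$ with $|\theta|\le\eta$.*

*Then*

$$|ES(u)-\langle u,h\rangle|\le\frac{Cs\|u\|}{\sqrt\nu},\qquad E\{S(u)-\langle u,h\rangle\}^2\le\frac{(1+Cs)\|u\|^2}{\nu}.\tag{3.3}$$

PROOF. Put $e=Y-g$ and $\Delta=17s^{-2}\sqrt{\log n}$. For $n$ large,

$$\Delta\le s\sqrt\nu,\qquad \eta\Delta\le s.\tag{3.4}$$

Let $\Omega$ be the event, determined by $e$ and the $\xi_k$, on which

$$\max_i|e_i|\le6\sqrt{\log n},\qquad \max_k|e\cdot\psi_k-a_k|\le\Delta,\qquad a_*\ge(1-2s)\sqrt\nu.\tag{3.5}$$

We first show that $\Pr(\Omega^c)\le Cn^{-12}$ when $h=0$, so that $e=Z$. The first inequality in (3.5) then fails with probability at most $2n^{-17}$.

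For the second inequality, put

$$W_k=(Z+s\xi_k)/\sigma_s,\qquad W_k'=(sZ-\xi_k)/\sigma_s.$$

For each $k$ these are independent standard normal vectors, and $\psi_k=\psi(g+\sigma_sW_k)$. Hence $v_k=W_k'\cdot\psi_k$ is standard normal. Solving for $Z$ and $\xi_k$ gives

$$Z\cdot\psi_k-a_k=\frac{\sigma_sv_k}{s},\qquad a_k=\frac{W_k\cdot\psi_k}{\sigma_s}-\frac{v_k}{s\sigma_s}.\tag{3.6}$$

Outside an event of probability $2Nn^{-72/s^2}\le4n^{-17}$, every $|v_k|$ is at most $12s^{-1}\sqrt{\log n}$. The second inequality in (3.5) then holds, and also

$$a_k\ge W_k\cdot\psi_k/\sigma_s-\Delta\quad\text{for all }k.\tag{3.7}$$

For the third inequality, let $c(w)=w\cdot\psi(g+\sigma_sw)$. With $y=g+\sigma_sw$ and $t=|y-\delta(y)|$,

$$|\delta(y)-g|^2=|\sigma_sw-t\psi(y)|^2\ge\sigma_s^2\{|w|^2-c(w)_+^2\}.$$

Thus $Ec(W)_+^2\ge\nu$ for a standard normal vector $W$. Let

$$A=\{w:c(w)\ge\sqrt{(1-s)\nu}\},\qquad p=\Pr(W\in A).$$

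Since $c(w)^2\le|w|^2$ and $E|W|^4\le3n^2$, we have $\nu\le(1-s)\nu+n\sqrt{3p}$. Hence $p\ge s^4/3\ge2/n$.

Now let $Q(z)=\Pr(W_1\in A\mid Z=z)$. Since $EQ(Z)=p$, the set $D=\{z:Q(z)\ge1/n\}$ has Gaussian measure at least $1/n$. We use the concentration inequality [Maurey (1991)]

$$\Pr\{\operatorname{dist}(Z,D)\ge d\}\le e^{-d^2/4}/\Pr(Z\in D).$$

It shows that, with probability at least $1-n^{-12}$, there is $z'\in D$ with $|Z-z'|^2\le52\log n$. The Cauchy–Schwarz inequality, applied to the likelihood ratio of $N(z',s^2I)$ to $N(z,s^2I)$, gives

$$Q(z')^2\le Q(z)\exp(|z-z'|^2/s^2).$$

So on this event $Q(Z)\ge n^{-54/s^2}\ge n/N$. The $W_k$ are independent given $Z$, and hence the conditional probability that none lies in $A$ is at most $e^{-n}$. If one does lie in $A$, the third inequality follows from (3.4), (3.7) and $\sqrt{1-s}/\sigma_s\ge1-s$. This proves the claim for $h=0$.

For general $h$ the $e_i$ are i.i.d. Their density relative to the standard normal law is $\ell(z)=\int\exp(zh-h^2/2)\,dP$, and

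$$E\ell(Z_1)^2=E\exp\{h(X_1)h(X_2)\}\le1+\eta^4.$$

In case (a) this uses $e^x\le1+x+x^2$ for $|x|\le1$ and $\int h\,dP=0$. In case (b) the middle term is $(1-\theta^4)^{-1/2}$. Since $n\eta^4\le1$, the Cauchy–Schwarz inequality and the case $h=0$ yield

$$\Pr(\Omega^c)\le Cn^{-6}.\tag{3.8}$$

Next condition on $e$ and the $\xi_k$. This fixes $\psi_*$, $a_*$ and whether $\Omega$ occurs. The $X_i$ remain independent, and given $e_i=z$ the density of $X_i$ relative to $P$ is $\exp(zh-h^2/2)/\ell(z)$. Put $\gamma=7\eta\sqrt{\log n}$. Then $\gamma\le7s$, $\sqrt n\gamma^2=49s$, and $\gamma$ is small for $n$ large. We claim that for $|z|\le6\sqrt{\log n}$,

$$\begin{aligned}|E\{u(X_i)\mid e_i=z\}-z\langle u,h\rangle|&\le C\gamma^2\|u\|,\\ \operatorname{Var}\{u(X_i)\mid e_i=z\}&\le(1+C\gamma)\|u\|^2.\end{aligned}\tag{3.9}$$

In case (a) we have $|zh|\le\gamma$ and $|\exp(zh-h^2/2)-1-zh|\le2\gamma^2$. As $u$ and $h$ have mean zero, this gives $|\ell(z)-1|\le2\gamma^2$ and then (3.9). In case (b) the conditional law is $N(\theta z/(1+\theta^2),1/(1+\theta^2))$, and (3.9) is immediate.

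The absolute values of the coordinates of $\psi_*$ sum to at most $\sqrt n$, and $|\langle u,h\rangle|\le\eta\|u\|$. Therefore on $\Omega$ the conditional mean of $S(u)$ differs from $\langle u,h\rangle$ by at most

$$\frac{|\langle u,h\rangle|\,|e\cdot\psi_*-a_*|+C\sqrt n\gamma^2\|u\|}{a_*}\le\frac{Cs\|u\|}{\sqrt\nu}.\tag{3.10}$$

Its conditional variance on $\Omega$ is at most

$$(1+C\gamma)\|u\|^2/a_*^2\le(1+Cs)\|u\|^2/\nu.\tag{3.11}$$

Finally, $S(u)^2\le\sum_iu(X_i)^2$, and in both cases $E\{u(X_i)^2\mid e_i\}\le\|u\|^2\exp(2|e_i|+1)$. By the Cauchy–Schwarz inequality and (3.8),

$$E\big[\{S(u)-\langle u,h\rangle\}^2;\Omega^c\big]\le Cn\|u\|^2\Pr(\Omega^c)^{1/2}\le Cn^{-2}\|u\|^2.$$

Since $n^{-2}\le s^2/\nu$, this bound together with (3.10) and (3.11) proves (3.3). □

Theorem 2 involves only the risk of $\delta$ at the true $g$. The map $\delta$ need not be continuous or consistent.

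**4. Infinite-dimensional models.** We return to (1.2). All of $P,K,L,\mathscr F,G$ and $\sigma$ may depend on $n$. Fix $0<\kappa\le1/2$. We assume one of the following conditions, uniformly over $f\in\mathscr F$ and $g\in G$.

(A) $\sup_x|Kf(x)|\le\sigma n^{-1/4-\kappa}$.

(B) $\sup_x|Kf(x)|\le\sigma n^{o(1)}$ and $|g|^2\le\sigma^2n^{1+o(1)}$. Moreover, the design space has a partition into cells of probability at least $n^{-1/2+\kappa}$, on each of which every $Kf$ has oscillation at most $\sigma n^{-1/4-\kappa}$.

Condition (A) describes a local problem and does not restrict $G$. For fixed $\sigma$ and small $\kappa$, the partition in (B) exists for any fixed design with finitely many treatments. It also exists if $P$ is uniform on $[0,1]$ and the $Kf$ lie in a fixed Hölder ball of order greater than $1/2$.

Under (B) a few observations will be set aside for a preliminary estimate. Since $G$ need not be a product set, we must check that little is lost in estimating the other coordinates of $g$.

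LEMMA 3. *Suppose that $|g|^2\le D$ on $G$. Let $G'$ be the projection of $G$ on its last $n-m$ coordinates. For $1\le\sigma_1<\sigma_2$,*

$$R(G',\sigma_1)\le R(G,\sigma_2)+\frac{m\log(1+D)}{\sigma_1^{-2}-\sigma_2^{-2}}.$$

PROOF. Lift a finitely supported prior on $G'$ to one on $G$, and write $g=(g'',g')$. Let $U_t=\sqrt t\,g'+Z'$ and $U''=g''+\sigma_2Z''$, with independent standard normal noises. Let $r(t)$ and $\tilde r(t)$ be the Bayes risks for $g'$ given $U_t$ and given $(U_t,U'')$. Both are nonincreasing.

Write $\mathcal I$ for mutual information. Guo, Shamai and Verdú (2005) show that $\mathcal I(g';U_t)=\frac12\int_0^tr$, and their identity also applies conditionally on $U''$. By the chain rule,

$$\tfrac12\int_0^t(r-\tilde r)=\mathcal I(U'';U_t)\le\mathcal I(U'';g)\le\frac m2\log(1+D).$$

The integrand is nonnegative. On $[\sigma_2^{-2},\sigma_1^{-2}]$ it is at least $r(\sigma_1^{-2})-\tilde r(\sigma_2^{-2})$, and $\tilde r(\sigma_2^{-2})\le R(G,\sigma_2)$. Take the supremum over priors and use Lemma 1. □

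THEOREM 3. *Let $\sigma>0$ and assume* (A) *or* (B). *Put $\sigma'=\sigma(1+n^{-\kappa/10})^{1/2}$, and let $\nu_n$ satisfy*

$$n^{1-o(1)}\le\nu_n\le\nu(G,\sigma').$$

*Then there is a sequence $\varepsilon_n\to0$ such that, for all large $n$ and every $V\ge0$, some estimator satisfies*

$$\sup_{\mathscr F\times G}\operatorname{Var}\hat L\le(1+\varepsilon_n)V,\qquad \sup_{\mathscr F\times G}|\operatorname{Bias}\hat L|\le b\left(\frac{\sqrt{V\nu_n}}\sigma\right)+\varepsilon_n\sqrt V.\tag{4.1}$$

*If $G$ is star-shaped and $\nu(G,\sigma)\ge n^{1-o(1)}$, one may take $\nu_n=\nu(G,\sigma)$, so that (4.1) matches (2.2).*

PROOF. The last statement follows from Lemma 1. By rescaling take $\sigma=1$. Put $\lambda=\sqrt{V\nu_n}$, and assume that $b(\lambda)<\infty$, since otherwise there is nothing to prove.

We first find $u\in H$ and a constant $c$ such that

$$\|u\|\le\lambda,\qquad\sup_{f\in\mathscr F}|c+\langle u,Kf\rangle-Lf|\le b(\lambda).\tag{4.2}$$

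These are the coefficients of Low's affine estimator. By (1.1), the convex set

$$\{(Kf_1-Kf_0,\ Lf_1-Lf_0-2b(\lambda)):f_0,f_1\in\mathscr F\}$$

is disjoint from the open cone $\{(h,y):y>\lambda\|h\|\}$ in $H\times\mathbb R$. Hence some functional $y-\langle u,h\rangle$ is positive on the cone and nonpositive on the set. The first property gives $\|u\|\le\lambda$. The second says that $Lf-\langle u,Kf\rangle$ has oscillation at most $2b(\lambda)$. Its midrange serves as $c$.

It now suffices to estimate $\langle u,Kf\rangle$ with absolute bias $o(1)\|u\|/\sqrt{\nu_n}$ and mean squared error at most $(1+o(1))\|u\|^2/\nu_n$, uniformly in $u$, $f$ and $g$. Adding $c$ to such an estimate gives (4.1). Put $s=n^{-\kappa/20}$, so that $\sigma'=\sigma_s$.

Under (A), let $\delta$ attain $R(G,\sigma_s)$. Then $\nu_\delta(g)\ge\nu_n$ on $G$, and Theorem 2(a) shows that $S(u)$ has the required properties.

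Under (B), set aside the first $m=kl$ observations, in $k=\lceil\log^2n\rceil$ blocks of size $l=\lfloor s^4n\rfloor$. For a cell $A$, the block average of

$$Y_i\{1_A(X_i)/P(A)-1\}$$

is unbiased for the mean of $Kf$ on $A$. Its variance is at most

$$\frac{n^{1+o(1)}}{l^2P(A)}\le n^{-1/2-3\kappa/5+o(1)}.$$

By the inequalities of Chebyshev and Hoeffding, the error of the median of the $k$ block averages exceeds twice the square root of this bound with probability at most $e^{-k/8}$.

Let $M=\sup_{f,x}|Kf(x)|$. Form the step function of these medians, truncate it to $[-M,M]$ and subtract its mean under $P$. Call the result $\tilde h$. Then $h=Kf-\tilde h$ lies in $H$ and is bounded by $3M$. There are at most $\sqrt n$ cells, so for large $n$

$$\sup_x|h(x)|\le n^{-1/4-\kappa/4}\tag{4.3}$$

except with probability $\sqrt n\,e^{-k/8}$, which is smaller than any power of $1/n$.

Apply Lemma 3 with the noise levels $\sigma_{s/2}$ and $\sigma_s$. The denominator there is at least $s^2/4$. Using also $R(G,\sigma_s)\le n\sigma_s^2$, we obtain

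$$n-m-\frac{R(G',\sigma_{s/2})}{\sigma_{s/2}^2}\ge\nu(G,\sigma_s)-m-s^2n-O(s^2n\log^3n)\ge(1-o(1))\nu_n.$$

Construct $S(u)$ from the $n-m$ remaining pairs $(X_i,\,Y_i-\tilde h(X_i))$, using $s/2$ in place of $s$ and a rule $\delta$ which attains $R(G',\sigma_{s/2})$. Our estimate is $\langle u,\tilde h\rangle+S(u)$, whose error is $S(u)-\langle u,h\rangle$.

Condition on the first $m$ observations. When (4.3) holds, Theorem 2(a) gives the required bounds. When it fails, the conditional mean squared error is at most $(2n+18M^2)\|u\|^2$, so the contribution of this event is negligible. □

COROLLARY 1. *Let $G$ be star-shaped with $\nu=\nu(G,\sigma)\ge n^{1-o(1)}$, and assume* (A) *or* (B). *Then*

$$\inf_{\hat L}\Big\{\sup\operatorname{Bias}^2\hat L+\sup\operatorname{Var}\hat L\Big\}=(1+o(1))\inf_{V\ge0}\big\{b^2(\sqrt{V\nu}/\sigma)+V\big\}.$$

*Suppose in addition that $Kf(x)=\beta x$, where $\int x^2dP=1$, $\beta$ ranges over $[-\tau,\tau]$ and $\tau\sqrt\nu/\sigma\to\infty$. Then the minimax mean squared error for $\beta$ is*

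$$(1+o(1))\frac{\sigma^2}{n-R(G,\sigma)/\sigma^2}.\tag{4.4}$$

PROOF. The first statement is immediate from Theorems 1 and 3. In the second, $b(\lambda)=\tau(1-\lambda)_+$, and $V=\sigma^2/\nu$ gives the upper bound. An estimator with maximum mean squared error $d^2$ has absolute bias at most $d$ and variance at most $d^2$. Theorem 1 therefore gives

$$d\ge(\tau^{-1}+\sqrt\nu/\sigma)^{-1},\tag{4.5}$$

which is the lower bound. □

If $G$ is convex and bias and variance are computed conditionally on $X$, Low's theorem shows that affine estimators are optimal. This fails once the randomization is taken into account.

For example, let $X_i=\pm1$ with equal probabilities, $\sigma=1$, $|\beta|\le1$ and $G=[-a,a]^n$ with $a$ fixed. Consider estimators which are affine in $Y$, with coefficients depending on $X$. Under the prior with independent symmetric signs $\beta=\pm1$ and $g_i=\pm a$, their Bayes risk is at least $\{1+n/(1+a^2)\}^{-1}$. On the other hand $R(G,1)=n\rho(a)$, where $\rho(a)$ is the minimax risk for a single normal mean in $[-a,a]$. By (4.4), the ratio of the affine minimax risk to the minimax risk is asymptotically at least

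$$(1+a^2)(1-\rho(a)).$$

Bickel (1981) showed that $1-\rho(a)\sim\pi^2/a^2$ as $a\to\infty$, so this quantity tends to $\pi^2$.

**5. Unbounded nuisance sets and models without noise.** For a normal regressor neither (A) nor (B) is needed. The next theorem applies, for example, when $G$ consists of the sparse linear combinations of the columns of a fixed matrix, with no bound on their coefficients.

THEOREM 4. *Let $Y=\beta X+g+\sigma Z$, where the $X_i$ are standard normal, $|\beta|\le n\sigma$ and $g\in G$. If $G$ is star-shaped and $\nu=\nu(G,\sigma)\ge n^{1-o(1)}$, the minimax mean squared error for $\beta$ is given by (4.4).*

PROOF. The lower bound is (4.5), which used only Theorem 1. For the upper bound take $\sigma=1$ and $s=n^{-1/20}$, and let $\delta$ attain $R(G,\sigma_s)$. By Lemma 1, $\nu_\delta(g)\ge\nu$ on $G$.

We first construct a preliminary estimate. For each multiple $r$ of $1/n$ in $[-n,n]$, compute (3.1) from $Y-rX$. Call the results $\psi_{rk}$ and $a_{rk}$, and put $t_{rk}=X\cdot\psi_{rk}$. With $\theta=\beta-r$, the vector $X-\theta\xi_k/s$ is uncorrelated with $Y-rX+s\xi_k$, and hence independent of it. Thus $t_{rk}-\theta a_{rk}$ is $N(0,1+\theta^2/s^2)$. By a union bound, except with probability $O(n^{-15})$,

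$$|t_{rk}-\theta a_{rk}|\le12s^{-1}\sqrt{\log n}\,(1+|\theta|/s)\quad\text{for all }r,k.\tag{5.1}$$

Call $r$ acceptable if, for some $k$,

$$a_{rk}\ge\sqrt\nu/2\qquad\text{and}\qquad|t_{rk}|\le n^{-2/5}a_{rk}.$$

When the first of these inequalities holds, (5.1) gives

$$|t_{rk}/a_{rk}-\theta|\le n^{-9/20+o(1)}+o(1)|\theta|.$$

Hence for large $n$ every acceptable $r$ has $|\theta|\le2n^{-2/5}$. By (3.5) and (3.8), the grid point nearest to $\beta$ is acceptable except with probability $O(n^{-6})$. Let $\beta_0$ be the smallest acceptable point, or $0$ if there is none. Then

$$\Pr(|\beta_0-\beta|>2n^{-2/5})=O(n^{-6}).\tag{5.2}$$

Put $\beta_1=\beta_0+n^{-1/3}\zeta$, where $\zeta$ is an independent variable with density $e^{-|z|}/2$. Compute $S(u)$, with $u(x)=x$, from $Y-\beta_1X$ and fresh vectors $\xi_k$. Our estimator is $\beta_1+S(u)$, truncated to $[-n,n]$. Its loss never exceeds $4n^2$, so the event in (5.2) contributes $O(n^{-4})$ to the risk.

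Off that event, the conditional density of $\beta_1$ given the data and $\beta_0$ is at most $\exp(2n^{-1/15})$ times the density of $\beta+n^{-1/3}\zeta$. At the cost of a factor $1+o(1)$ we may therefore bound the risk as though $\beta_1=\beta+n^{-1/3}\zeta$, which is independent of the data. If $|\zeta|\le\log^2n$, Theorem 2(b) bounds the conditional risk by $(1+Cs)/\nu$. The other values of $\zeta$ contribute at most $4n^2e^{-\log^2n}$. □

Finally, let $\sigma=0$. Then nothing is random in (1.2) except the assignment of treatments. Let $G$ be compact and convex with $0$ in its interior, and let $\|y\|_G=\inf\{t>0:y\in tG\}$. Write

$$\Lambda=\inf\Big\{\int|\nabla\varphi|^2:\ \int\varphi^2=1,\ \varphi\in C_c^\infty(\operatorname{int}G)\Big\}$$

for the principal Dirichlet eigenvalue of $G$. This eigenvalue is known from second-order terms in minimax risks [Levit (1980), Bickel (1981)]. Here it determines the leading term.

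THEOREM 5. *Let $\sigma=0$ and let $G$ be as above. Every estimator with maximum variance at most $V$ has maximum absolute bias at least $b(\sqrt{4\Lambda V})$.*

*Suppose further that $\Lambda\ge n^{1-o(1)}$, that $E\|Z\|_G\le n^{o(1)}$, and that* (A) *or* (B) *holds with $1$ in place of $\sigma$. Then the conclusion (4.1) holds with $b(\sqrt{4\Lambda V})$ in place of $b(\sqrt{V\nu_n}/\sigma)$.*

PROOF. A prior with density $\varphi^2$ has $I(\pi)\le4\int|\nabla\varphi|^2$, so Lemma 2 gives the lower bound.

For the upper bound put $M=\max(1,E\|Z\|_G)$ and $\varepsilon=1/\log n$. Add to the data artificial normal noise of level $\bar\sigma=\varepsilon^2/M$. The function $\|\cdot\|_G$ is a supremum of linear forms $y\mapsto w\cdot y$, and each of these satisfies $|w|/\sqrt{2\pi}=E(w\cdot Z)_+\le M$. Hence

$$\chi(y)=\min\{1,\ (1+2\varepsilon-\|y\|_G)_+/\varepsilon\}$$

has Lipschitz constant at most $3M/\varepsilon=n^{o(1)}$.

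Let $q$ be the density of $g+\bar\sigma Z$ under a finitely supported prior on $G$, and let $I$ be its Fisher information as in Lemma 2. By Markov's inequality, $\int\chi^2q\ge1-\varepsilon$. Since $\chi\sqrt q$ vanishes outside the interior of $(1+2\varepsilon)G$,

$$\frac{\sqrt{(1-\varepsilon)\Lambda}}{1+2\varepsilon}\le\Big(\int|\nabla(\chi\sqrt q)|^2\Big)^{1/2}\le\tfrac12\sqrt I+n^{o(1)}.$$

It follows from (2.3) and Lemma 1 that $\nu(G,\bar\sigma)\ge(1-o(1))4\Lambda\bar\sigma^2$. Call the right side $\nu_n$. As $\bar\sigma\ge n^{-o(1)}$, we have $\nu_n\ge n^{1-o(1)}$, and (A) or (B) holds at noise level $\bar\sigma$ with $\kappa/2$ in place of $\kappa$. Since $G$ is star-shaped, Lemma 1 shows that Theorem 3 applies with this $\nu_n$. Use it with $V$ replaced by $4\Lambda\bar\sigma^2V/\nu_n=(1+o(1))V$. □

For the cube $G=[-a,a]^n$ we have $4\Lambda=n\pi^2/a^2$. Take $Y_i=\beta X_i+g_i$, with symmetric signs $X_i$, $|\beta|\le1$ and $a$ fixed. The argument of Corollary 1 shows that the minimax mean squared error for $\beta$ is asymptotic to $a^2/(\pi^2n)$, whereas the contrast $n^{-1}\sum X_iY_i$ has maximum risk $a^2/n$. The gain depends on the effect being the same for all units. When bounded potential outcomes are otherwise unrestricted, the difference in means is minimax to first order [Sudijono, Dobriban and Tchetgen Tchetgen (2026)].
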